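# Unperturbed Schelling segregation: the value of one neighbour

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Schelling model of Barmpalias, Elwes and Lewis-Pye the two types of agent have separate intolerances. In part of the parameter range, one type is known to take over when its intolerance is "sufficiently less" than that of the other. We ask how much less is really needed, and find that the right unit is a single neighbour.

We consider their staged dynamics, from an unbiased start, on a very large torus of dimension $d\ge2$. The neighbourhood radius tends to infinity, both intolerances tend to some $\tau\in(1/4,1/2)$, and one type demands $\Delta$ fewer like neighbours than the other. We prove that this type takes over almost everywhere if and only if $\Delta\to\infty$, however slowly. For fixed $\Delta$, the ratio of the final populations lies asymptotically between $((1-\tau)/\tau)^\Delta$ and $C(d,\tau)^\Delta$. If $\tau$ is close to $1/2$ and outside a countable set, this ratio converges to $\zeta(\tau)^\Delta$, so that the final share is a logistic function of $\Delta$.

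## 1. Introduction

Schelling's models of segregation [Sch] show how mild individual preferences can reorganise a whole population. Agents of two types are scattered at random over a grid. Each inspects the agents within some distance $w$, and is unhappy if the proportion of its own type falls below its *intolerance*. In the open version considered here, an unhappy agent is replaced by one of the other type, provided that the newcomer would be happy.

The model is *unperturbed*, in that nobody ever moves against their own interest. It therefore has a great many absorbing states, and the outcome has to be read from the initial configuration. Rigorous work on such models began, in one dimension, with Brandt, Immorlica, Kamath and Kleinberg [BIKK].

### 1.1. Our contribution

Barmpalias, Elwes and Lewis-Pye gave the two types $\alpha,\beta$ separate intolerances $\tau_\alpha,\tau_\beta$, first on the ring [BEL1] and then in two and three dimensions [BEL2]. For intolerances below $1/2$, it is shown in [BEL2] that $\beta$ takes over almost everywhere under two conditions. First, $\tau_\alpha$ must exceed a constant, about $0.365$ in the plane and $0.390$ in space. Second, $\tau_\beta$ must be *sufficiently less* than $\tau_\alpha$. At $\tau_\alpha=0.4$, for example, the required gap is about $0.022$ in the plane and $0.082$ in space.

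How small can an advantage in tolerance be and still decide the outcome? The smallest possible advantage is one neighbour out of the $N$ in a neighbourhood. This is far below the typical fluctuation $\sqrt N$, so one might expect it to be invisible. We show that, for intolerances tending to $\tau\in(1/4,1/2)$, it already secures a final share of at least $1-\tau$. On the other hand, no bounded advantage gives takeover, while every advantage tending to infinity does. The transition between the two takeover phases thus has width of order exactly $1/N$. Near $1/2$, apart from countably many values of $\tau$, we also determine its profile.

Subsequent work in higher dimensions has concentrated on equal intolerances and random update times. Immorlica, Kleinberg, Lucier and Zadimoghaddam [IKLZ] obtained monochromatic regions of exponential expected size for $\tau$ slightly below $1/2$. Omidvar and Franceschetti [OF1, OF2, OF3] reached $\tau>0.433$, or $\tau>0.344$ for almost monochromatic regions, and proved a shape theorem. Holden and Sheffield [HS] studied $\tau=1/2$. We know of no earlier result on intolerances whose difference is positive but tends to zero.

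We take the notion of a firewall from [BEL2]. The view of the process as a race between rare seeds, and the use of positive correlation to clear a seed's surroundings, appear in [IKLZ]; the race is developed further in [OF2].

### 1.2. Related models

With equal intolerances, the model is a version of the threshold voter system of Durrett and Steif [DS]. They gave results in support of a critical value which, in our normalisation, is $1/4$ for $d\ge2$. Gravner and Griffeath found the limiting shape of threshold growth in a homogeneous medium [GG1], which is the body $W$ below. They also showed that competing threshold growths with many colours produce Poisson–Voronoi tessellations [GG2]. Bohman [Bo] proved that unbounded planar threshold growth with box neighbourhoods fills the plane. Our Lemma 2.4 is a statement of this kind for large neighbourhoods and slightly irregular media.

### 1.3. The model

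Fix $d\ge2$. The nodes are the elements of $(\mathbb Z/n\mathbb Z)^d$. Initially each is independently of type $\alpha$ or $\beta$, with equal probability. The neighbourhood $\mathcal N(x)$ consists of the $N=(2w+1)^d$ nodes $y$ with $|x-y|_\infty\le w$, including $x$ itself.

An $\alpha$ node is *happy* if at least $k_\alpha=\lceil\tau_\alpha N\rceil$ of its neighbours are of type $\alpha$. Happiness for $\beta$ is defined likewise, with $k_\beta=\lceil\tau_\beta N\rceil$. A node is *hopeful* if it is unhappy but would be happy after changing type. In each stage, the nodes which were hopeful at the end of the previous stage are visited in an arbitrary order, and each changes type if it is still hopeful. This is the dynamic of [BEL2].

Put
$$a=\min\{k_\alpha,\,N+2-k_\beta\},\qquad b=\min\{k_\beta,\,N+2-k_\alpha\},\qquad \Delta=k_\alpha-k_\beta=a-b .$$
An $\alpha$ node is hopeful exactly when it has fewer than $a$ like neighbours, and a $\beta$ node exactly when it has fewer than $b$.

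We let $w\to\infty$, possibly along a subsequence, and allow $n,\tau_\alpha,\tau_\beta$ to depend on $w$. Our standing assumption is
$$\frac{\log n}{N}\to\infty,\qquad \tau_\beta\le\tau_\alpha,\qquad \min\{\tau_\alpha,\,1-\tau_\beta\}\to\tau\in(1/4,1/2).\tag{A}$$
Thus $b\le a$ and $a/N\to\tau$. This covers two intolerances tending to $\tau$, and also two intolerances tending to $1-\tau$. For large $w$ every change increases the number of like pairs of neighbours, so the process terminates.

#### 1.3.1. Main theorems

Let $\phi_w$ be the proportion of $\beta$ nodes in the final configuration. We say that $\beta$ *takes over almost everywhere* if $\phi_w\to1$ in probability.

**Theorem 1.1 (The width of the transition).** *Let $d\ge2$ and assume* (A).

*(a) If $\Delta\to\infty$, then $\beta$ takes over almost everywhere.*

*(b) If $\Delta$ is constant, there are deterministic numbers $\pi_w$ such that $\phi_w-\pi_w\to0$ in probability and*
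$$\Big(\frac{1-\tau}{\tau}\Big)^{\Delta}\le\liminf\frac{\pi_w}{1-\pi_w}\le\limsup\frac{\pi_w}{1-\pi_w}\le C^{\Delta},$$
*where $C$ depends only on $d$ and $\tau$.*

*In particular, $\beta$ takes over almost everywhere if and only if $\Delta\to\infty$.*

For fixed unequal intolerances $\Delta$ is of order $N$. Clause (a) therefore includes the almost everywhere takeover results of [BEL2], with "sufficiently less" replaced by "less", and with $1/4$ in place of $0.365$ and $0.390$.

**Theorem 1.2 (The logistic law).** *For every $d\ge2$ there is $\tau_0\in(1/4,1/2)$ such that, for all but countably many $\tau\in(\tau_0,1/2)$, there is a number $\zeta(\tau)>1$ with the following property. If* (A) *holds and $\Delta$ is constant, then*
$$\phi_w\to\frac{\zeta(\tau)^\Delta}{1+\zeta(\tau)^\Delta}\quad\text{in probability.}$$
*Moreover, $\log\zeta(\tau)\sim\log\frac{1-\tau}{\tau}$ as $\tau\uparrow1/2$.*

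So the explicit constant in Theorem 1.1 is asymptotically sharp as $\tau\uparrow 1/2$. For almost every $\tau\in(\tau_0,1/2)$ the proof gives $\zeta(\tau)=e^{-J'(\tau)}$, where $J$ is the large deviation rate in Lemma 3.1. We do not know whether the logistic law holds throughout $(1/4,1/2)$.

### 1.4. Further notation and terminology

We put $\mu=1/2-\tau$ and always take $w$ large. Constants, including those implicit in $O(\cdot)$, are independent of $w$. An event holds *with high probability* if its probability tends to $1$. Distances are in the supremum norm unless stated otherwise. We write $B(x,s)$ for the cube, and $D(x,s)$ for the Euclidean ball, of radius $s$ about $x$. The *count* of a node is the number of $\alpha$ nodes in its neighbourhood.

An event is *increasing* if it is preserved when initial $\alpha$ nodes are changed to $\beta$. By Harris' inequality [Has], an increasing event and a decreasing event are nonpositively correlated. We use Hoeffding's inequality in the form $\mathbf P(f\cdot\sigma\ge s)\le e^{-s^2/(2|f|_2^2)}$, where $s>0$ and $\sigma$ is a vector of independent uniform signs.

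A node $x$ is *$\alpha$-heavy at level $\epsilon$* if, for some convex set $\Gamma$, more than $\frac12|\Gamma\cap\mathcal N(x)|+\epsilon N$ nodes of $\Gamma\cap\mathcal N(x)$ are initially of type $\alpha$. It is *$\epsilon$-rough* if it is $\alpha$-heavy or $\beta$-heavy at level $\epsilon$. There are only $e^{o(N)}$ sets $\Gamma\cap\mathcal N(x)$, since each meets every row in an interval. Hence
$$\mathbf P(x\text{ is }\epsilon\text{-rough})\le e^{-\epsilon^2N}.\tag{1.1}$$

For $\xi\ne0$, let $h(\xi)>0$ be such that $\{v: v\cdot\xi>h(\xi)\}$ contains a fraction $1-2\tau$ of the volume of $[-1,1]^d$. Put
$$W=\{v: v\cdot\xi\le h(\xi)\text{ for all }\xi\neq 0\}\subset[-1,1]^d,$$
and let $\|\cdot\|$ be the norm with unit ball $W$. Meyer and Reisner [MR] proved that the hyperplanes cutting off a fixed fraction, less than $1/2$, of a centrally symmetric convex body are precisely the supporting hyperplanes of a convex body. Thus
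$$h(\xi)=\max_{v\in W}v\cdot\xi .\tag{1.2}$$
By compactness, for every $\theta\in(0,1)$ there is $c>0$ such that, for all $\xi\ne0$ and for $v$ uniform in $[-1,1]^d$,
$$\mathbf P\big(v\cdot\xi<-\theta h(\xi)\big)\ge1-2\tau+c,\qquad \mathbf P\big(v\cdot\xi<-h(\xi)/\theta\big)\le1-2\tau-c.\tag{1.3}$$
The corresponding fractions of nodes $x+wv\in\mathcal N(x)$ differ from these by $O(1/w)$.

### 1.5. Overview of the proof

We compare the model with a process in which only one type can gain.

**Definition 1.3 (Cascades).** Given a threshold $a$, a node of either type is *low* if its count is less than $a$. In the *cascade in a set $Q$*, at each stage all low $\alpha$ nodes of $Q$ are simultaneously converted to $\beta$, and nothing else changes.

Enlarging $Q$, the threshold, or the initial set of $\beta$ nodes can only enlarge the set of $\beta$ nodes at each stage. The next definition involves integers $R\ge1$ and $\Lambda\ge R+1$, which will be chosen in Section 2.2 in terms of $d$ and $\tau$.

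**Definition 1.4 (Nuclei).** A point $y\in w\mathbb Z^d$ is a *$\beta$-nucleus* if, at the end of the cascade in $Q_y=B(y,\Lambda w)$, some cube of radius $Rw$ inside $Q_y$ consists of low nodes. Let $p_a$ be the probability of this increasing event. We tile space by translates of $[0,w^2)^d$, called *blocks*. Let $\mathtt{Nuc}_a$ be the event that a given block contains a $\beta$-nucleus, and let $q_a=\mathbf P(\mathtt{Nuc}_a)$.

The heart of the paper is the estimate
$$\frac{1-\tau}{\tau}-o(1)\le \frac{q_{a+1}}{q_a}\le C.$$
Large deviation estimates are much too coarse for this, and we never compute $q_a$. Instead we pass between the two events by changing the types of a bounded number of randomly chosen nodes (Section 2.1).

In the rest of Section 2 we show that a typical node ends with the type of the nucleus nearest to it in the norm $\|\cdot\|$. The ratio of the final populations is then essentially $q_a/q_b$. Since constant factors matter, we need matching upper and lower bounds on the speed of growth. We must also show that nothing other than a nucleus has a long-range effect.

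In Section 3 we prove that $q_{a+1}/q_a$ converges for the values of $\tau$ in Theorem 1.2. Four technical proofs are deferred to Section 4.

## 2. The proof of Theorem 1.1

### 2.1. Comparing nuclei

In this subsection $a$ is any sequence with $a/N\to\tau$. If $y$ is a nucleus, then $Q_y$ contains an initially low node. Conversely, $y$ is a nucleus if $B(y,(R+1)w)$ starts entirely $\beta$. Also, a block has $w^d$ points of $w\mathbb Z^d$, a fixed proportion of which are nuclei independently of one another. Hence, for some $c>0$,
$$2^{-(R+1)^dN}\le p_a\le e^{-cN},\qquad c\,w^dp_a\le q_a\le w^dp_a.\tag{2.1}$$

We use the following counting principle. Suppose that a random map sends each configuration of an event $\mathcal E$ into an event $\mathcal E'$, and that $\sum_{\omega\in\mathcal E}\mathbf P(\omega\mapsto\omega')\le s$ for every $\omega'$. Since all configurations are equally likely, $\mathbf P(\mathcal E)\le s\,\mathbf P(\mathcal E')$.

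The first lemma is an isoperimetric statement in the spirit of Harper [Har], although we prove it directly.

**Lemma 2.1 (One neighbour helps).** $q_{a+1}\ge\big(\frac{1-\tau}{\tau}-o(1)\big)q_a$.

*Proof.* Let $\omega\in\mathtt{Nuc}_a$, and obtain $\omega'$ by changing one $\beta$ node $v$ to $\alpha$. In a given $Q_y$, compare the cascade from $\omega$ with threshold $a$ and the cascade from $\omega'$ with threshold $a+1$. By induction, at each stage every $\alpha$ node of the second, other than $v$, is an $\alpha$ node of the first. So $\omega'\in\mathtt{Nuc}_{a+1}$.

It remains to choose $v$ well. Let $X$ be the union of the cubes $Q_y$ for $y$ in the block. Let $\beta_x$ be the initial number of $\beta$ nodes in $\mathcal N(x)$, and put
$$\lambda=N^{-1/2},\qquad g_x=\frac{e^{\lambda\beta_x}}{\sum_{x'\in X}e^{\lambda\beta_{x'}}},\qquad Z=\sum_{x\in X}\beta_xe^{\lambda\beta_x}.\tag{2.2}$$
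Choose $x\in X$ with probability $\beta_xe^{\lambda\beta_x}/Z$, and then choose $v$ uniformly among the $\beta$ nodes of $\mathcal N(x)$.

Fix a possible outcome $\omega'$, and evaluate all quantities at $\omega'$. Each preimage arises by changing an $\alpha$ node $v$ to $\beta$. This adds $1$ to $\beta_x$ for $x\in\mathcal N(v)$, and does not decrease $Z$. Hence
$$\sum_\omega\mathbf P(\omega\mapsto\omega')\le\frac{e^\lambda}{Z}\sum_{x\in X}(N-\beta_x)e^{\lambda\beta_x}=e^\lambda\,\frac{N-\bar\beta}{\bar\beta},\qquad\text{where }\bar\beta=\sum_{x\in X} g_x\beta_x .$$
Some $x\in X$ has $\beta_x\ge N-a$, because $\omega'\in\mathtt{Nuc}_{a+1}$. The nodes with $\beta_x<N-a-N^{3/4}$ therefore have total weight at most $|X|e^{-N^{1/4}}=o(1)$. Thus $\bar\beta\ge(1-\tau-o(1))N$, and the counting principle applies. ∎

In the other direction one change need not suffice, since every step of the cascade may need help. We choose a bounded set of nodes which helps at all steps at once. It is an $\epsilon$-net in the sense of Haussler and Welzl [HW].

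**Lemma 2.2 (One neighbour helps boundedly).** *There is a constant $C$ such that $p_{a+1}\le Cp_a$ and $q_{a+1}\le Cq_a$.*

*Proof.* Tile the lattice by cubic cells of side $\ell=\lfloor w/(8d)\rfloor$, and keep those contained in $B(y,(\Lambda+1)w)$. Their number $k$ is bounded. For $x\in Q_y$, the cells contained in $\mathcal N(x)$ cover all but at most $N/8$ of its nodes, and there are at most $N/\ell^d$ of them. So any set of at least $N/4$ nodes of $\mathcal N(x)$ has at least $\ell^d/8$ nodes in one of these cells.

Let $y$ be a nucleus of $\omega$ for threshold $a+1$. Let $U_0\supseteq U_1\supseteq\cdots$ be the sets of $\alpha$ nodes during the corresponding cascade in $Q_y$. For each cell $c$ with $|U_0\cap c|\ge\ell^d/8$, take the smallest of the sets $U_t\cap c$ having at least $\ell^d/8$ elements. Choose a node uniformly from it, independently for different cells. Let $S$ be the set of chosen nodes, and obtain $\omega'$ by changing them to $\beta$. We claim that, for all $t$ and all $x\in Q_y$,
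$$|U_t\cap\mathcal N(x)|\le a\quad\Longrightarrow\quad|(U_t\setminus S)\cap\mathcal N(x)|<a.\tag{2.3}$$
Only the case of equality needs proof. As $a\ge N/4$, some cell $c\subset\mathcal N(x)$ then has $|U_t\cap c|\ge\ell^d/8$. The node chosen in $c$ belongs to $U_t$, which proves the claim.

By (2.3) and induction, the $\alpha$ nodes at stage $t$ of the cascade from $\omega'$ with threshold $a$ lie in $U_t\setminus S$. Applying (2.3) once more, every node of $Q_y$ which is low at the end of the first cascade is low at the end of the second. So $y$ is a nucleus of $\omega'$ for threshold $a$.

Given $\omega'$ and a set $I$ of cells, at most $\ell^{d|I|}$ preimages differ from $\omega'$ in exactly the cells of $I$. Each is sent to $\omega'$ with probability at most $(8/\ell^d)^{|I|}$. The total is at most $\sum_I8^{|I|}=9^k$. Hence $p_{a+1}\le9^kp_a$, and (2.1) gives the bound for $q_{a+1}$. ∎

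### 2.2. Firewalls and rough nodes

The next three lemmas are proved in Section 4. As in [BEL2], a *$\beta$-firewall* is a Euclidean ball all of whose nodes are of type $\beta$.

**Lemma 2.3 (Moving firewalls).** *For every $\theta\in(0,1)$ there are $r_\theta,\epsilon_\theta>0$ with the following properties. Let $r\ge r_\theta$, and let $D(y,rw)$ be a $\beta$-firewall at the end of stage $t$.*

*(i) It remains a $\beta$-firewall for ever.*

*(ii) Suppose that no node of $B(y,(r+2)w)$ is $\alpha$-heavy at level $\epsilon_\theta$, and that none changes from $\beta$ to $\alpha$ by the end of stage $t+1$. Then all nodes of $D(y,rw)+\theta wW$ are of type $\beta$ at the end of stage $t+1$.*

We now fix $R=\lceil r_{1/2}\rceil$ and put $M=2^{(R+1)^dN}$. By (A) we have $M=o(n)$, so we may regard $B(0,4M)$ as a subset of $\mathbb Z^d$.

**Lemma 2.4 (No thin cascades).** *There are an integer $K\ge R+1$ and $\epsilon_0\in(0,\mu/2)$ such that the following holds. Suppose that $B(x_0,Kw)\subset Q$ contains no $\epsilon_0$-rough node, and that the cascade in $Q$ converts $x_0$. Then, at the end of this cascade, some cube of radius $(R+1)w$ inside $B(x_0,Kw)$ is entirely $\beta$.*

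**Lemma 2.5 (Isolated boxes).** *For every $\epsilon>0$ there is an integer $m=m(\epsilon)$ such that, for each fixed $H\ge1$, the following holds with high probability. Any set of $\epsilon$-rough nodes in $B(0,3M)$ can be covered by axis-parallel boxes, each meeting the set, such that:*

- *each box has diameter at most $m(H+4)w$;*
- *distinct boxes are more than $Hw$ apart;*
- *no cube of radius $w^2$ meets more than $m$ boxes.*

We complete the definition of a nucleus by setting $\Lambda=m(\epsilon_0)(4K+8)+4K+3$.

### 2.3. Bounding the spread

We first dispose of the cascades which start but do not form a nucleus.

**Lemma 2.6 (False starts).** *With high probability there is a set $F$ of $\alpha$ nodes such that:*

*(i) every node of $F$ is within $\Lambda w$ of an initially low node;*

*(ii) after $F$ is converted to $\beta$, every low $\alpha$ node of $B(0,2M)$ is within $(\Lambda+1)w$ of a $\beta$-nucleus.*

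*Proof.* Cover the $\epsilon_0$-rough nodes of $B(0,3M)$ as in Lemma 2.5, with $H=4K+4$. For each box $P$ meeting $B(0,5M/2)$, let $P^+$ consist of the nodes within $(2K+1)w$ of $P$. These sets have diameter less than $\Lambda w$ and are more than $2w$ apart. Let $F_P$ be the set converted by the cascade in $P^+$, and put $F=\bigcup_PF_P$. Then (i) is clear.

Let $x\in B(0,2M)$ be a low $\alpha$ node after $F$ is converted. It lies in no $P^+$, since the cascade there has ended. So it is not rough, and was not low initially. Hence it has a neighbour in some $F_P$, and this neighbour is more than $Kw$ from $P$.

Let $x_0$ be an earliest converted node of $F_P$ at distance more than $Kw$ from $P$. It is not rough, so one of its neighbours was converted before it. Thus $x_0$ is within $(K+1)w$ of $P$. The cube $B(x_0,Kw)$ then lies in $P^+\setminus P$ and contains no rough node.

By Lemma 2.4, the cascade in $P^+$ produces a $\beta$ cube of radius $(R+1)w$. The concentric cube of radius $Rw$ consists of low nodes. Any $y\in P^+\cap w\mathbb Z^d$ has $Q_y\supset P^+$, and is therefore a nucleus. ∎

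Let $\Sigma$ be the union of the set of $\beta$-nuclei and the complement of $B(0,M)$. Write $\|x-\Sigma\|$ for the distance from $x$ to $\Sigma$ in the norm $\|\cdot\|$.

**Lemma 2.7 (Speed limit).** *Fix $\theta\in(0,1)$. With high probability, every initially $\alpha$ node $x\in B(0,M)$ which becomes $\beta$ at a stage $t$ of the Schelling process either lies within $\Lambda w$ of an initially low node, or satisfies*
$$\theta\,\|x-\Sigma\|\le tw+w^3 .$$

*Proof.* Convert the set $F$ of Lemma 2.6, and then run the cascade in the whole torus. In the Schelling process, a node changing to $\beta$ was low at the end of the previous stage. By induction, every node which is $\beta$ at some moment of stage $t$ of that process is $\beta$ after stage $t$ of the cascade. It therefore suffices to prove the inequality for nodes converted by the cascade.

*Constructing a barrier.* We shall take $r$ large and $\epsilon<\mu/2$ small, in terms of $\theta$. Let $\mathcal Z\subset\mathbb R^d$ be the union of the solid cubes of radius $(2\Lambda+r+2)w$ about the $\epsilon$-rough nodes of $B(0,3M)$. Let $wT_0(x)$ be the infimum, over polygonal paths from $x$ to $\Sigma$, of the $\|\cdot\|$-length of the part outside $\mathcal Z$. Then $wT_0$ is $1$-Lipschitz for $\|\cdot\|$, and is constant on each of these cubes.

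Cut any such path into consecutive pieces, each ending when it first reaches $\|\cdot\|$-distance $w^2/2$ from its start. By Lemma 2.5, the part of $\mathcal Z$ met by one piece is covered by $O(1)$ sets of diameter $O(w)$. On these sets, the distance from the start of the piece takes a set of values of measure $O(w)$. Each complete piece therefore has length at least $w^2/2-O(w)$ outside $\mathcal Z$. Consequently
$$wT_0(x)\ge(1-O(1/w))\,\|x-\Sigma\|-O(w^2).\tag{2.4}$$

Fix a smooth probability density supported in $B(0,1)$, dilate it by $rw$, and let $T$ be its convolution with $T_0$. Then $T=T_0+O(1)$, and $wT$ is still $1$-Lipschitz. Moreover
$$|T(x+wv)-T(x)-w\nabla T(x)\cdot v|\le C'/r\qquad(v\in[-1,1]^d),\tag{2.5}$$
where $C'$ depends only on $d$ and $\tau$.

The function $T$ vanishes outside $B(0,M+rw)$, so we may regard it as a function on the torus. It is constant within $(2\Lambda+2)w$ of any rough node. It also vanishes within $(\Lambda+1)w$ of any nucleus $y$, since $Q_y$ contains an initially low, and hence rough, node.

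*The cascade respects the barrier.* We claim that a node $x$ converted at stage $t$ has $t\ge\theta T(x)$. Take a counterexample with $t$ least. Then $T(x)>0$, so by Lemma 2.6(ii) some neighbour of $x$ was converted at an earlier stage. Every such neighbour $x+wv$ satisfies
$$\theta T(x+wv)\le t-1<\theta T(x)-1 .$$
In particular $T$ is not constant on $\mathcal N(x)$, so $x$ is more than $(2\Lambda+1)w$ from every rough node. Hence $x$ is not rough, and $\mathcal N(x)$ misses $F$.

Put $\xi=w\nabla T(x)$. For large $r$, (2.5) shows that every earlier converted neighbour has $v\cdot\xi<-1/\sqrt\theta$. In particular $\xi\neq0$. By the Lipschitz property and (1.2) we have $h(\xi)\le1$. So the convex part $\{v\cdot\xi\ge-h(\xi)/\sqrt\theta\}$ of $\mathcal N(x)$ is still in its initial state. By (1.3), it contains at least $(\tau+c/2-\epsilon-o(1))N$ nodes of type $\alpha$. If $\epsilon<c/4$ then $x$ is not low, a contradiction.

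Since $\theta<1$ was arbitrary, the claim and (2.4) prove the lemma. ∎

### 2.4. Eventual conversion

Put $b'=\max\{b,a-w\}$, so that $b\le b'\le a$ and $b'/N\to\tau$. We define *$\alpha$-nuclei* by exchanging the types and using the threshold $b'$. Since $b\le b'$, Lemma 2.7 also holds with the types exchanged. Let
$$\pi_w=\frac{q_a}{q_a+q_{b'}},\qquad L=w^2(q_a+q_{b'})^{-1/d}.$$
By (2.1), $L$ is exponentially large in $N$, and $L\le w^2M^{1/d}=o(M)$.

Given $A,\eta>0$, let $\mathtt{Lead}^\beta$ be the event that there is a $\beta$-nucleus $y$ with $\|y\|\le AL$ such that no $\alpha$-nucleus $y'$ has $\|y'\|<\|y\|+\eta L$. Define $\mathtt{Lead}^\alpha$ symmetrically.

**Lemma 2.8 (The nearest nucleus wins).** *Fix $A,\eta>0$. Outside a set of initial configurations of probability $o(1)$, the event $\mathtt{Lead}^\beta$ implies that the origin ends with type $\beta$. If $b'=b$, the same holds for $\alpha$.*

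*Proof.* We treat $\beta$; when $b'=b$, the argument applies equally to $\alpha$. Choose $\theta\in(2/3,1)$ with $A/\theta^2<A+\eta/2$, and let $r=\max\{R,r_\theta\}$. In this proof *heavy* means $\alpha$-heavy at level $\epsilon=\min\{\epsilon_\theta,\epsilon_{1/2},\mu/2\}$.

By (2.1), there are $O(1/p_a)$ points $y\in w\mathbb Z^d$ with $\|y\|\le AL$. By Harris' inequality and (1.1), each is a $\beta$-nucleus with a heavy node within distance $2w^2$ with probability $o(p_a)$. We may therefore assume that there is no heavy node within $2w^2$ of any of these nuclei, or of the origin. We also assume the conclusion of Lemma 2.5 for the heavy nodes, and that of Lemma 2.7 with the types exchanged.

Let $y$ witness $\mathtt{Lead}^\beta$. For $u$ on the segment from $y$ to $0$, put
$$t(u)=\frac{\|u-y\|}{\theta w}+\frac{\eta L}{4w}.$$
Every $\alpha$-nucleus, and every point outside $B(0,M)$, is at $\|\cdot\|$-distance at least $\|u-y\|+\eta L$ from $u$. On the other hand,
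$$(t(u)w+w^3)/\theta\le\|u-y\|+\tfrac78\eta L+o(L).$$
So an initially $\beta$ node within $2w^2$ of $u$ remains $\beta$ up to stage $t(u)$, unless it is within $\Lambda w$ of a heavy node. A node which is not heavy starts with more than $b$ neighbours of type $\beta$. We conclude:

$(\dagger)$ *A node within $w^2$ of $u$, and more than $(\Lambda+1)w$ from every heavy node, does not change from $\beta$ to $\alpha$ up to stage $t(u)$.*

Apply $(\dagger)$ with $u=y$. Near $y$, a hopeful $\alpha$ node stays hopeful until it is visited, so the process keeps pace with the cascade in $Q_y$. After $O(N)$ stages it has created a $\beta$-firewall of radius $Rw$ in $Q_y$. By Lemma 2.3(ii), with $1/2$ in place of $\theta$, this firewall grows to contain $D(y,rw)$ in $O(1)$ further stages.

We now steer the firewall to the origin. Cover the heavy nodes of $B(0,3M)$ by boxes as in Lemma 2.5, with $H=2(r+\Lambda+4)$, and enlarge each box by $(r+\Lambda+4)w$. The enlarged boxes are disjoint, and contain neither $y$ nor $0$. Wherever the segment from $y$ to $0$ crosses one, replace the crossing by a path of length $O(w)$ on its boundary. This is possible because $d\ge2$.

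Each point of the resulting path is within $O(w)$ of a corresponding point $u$ of the segment. The $\|\cdot\|$-length of the path up to that point is at most $(1+O(1/w))\|u-y\|+O(w)$.

Move the centre of the firewall along the path by $\|\cdot\|$-length $\theta w$ at each stage. It reaches each point before the corresponding stage $t(u)-1$. Thus $(\dagger)$ supplies the hypothesis of Lemma 2.3(ii) at every step. The origin eventually lies in a firewall of radius $rw$, which is permanent by Lemma 2.3(i). ∎

### 2.5. Completing the proof

Call a nucleus *marginal* if it is within $(\Lambda+1)w$ of another block. A given block contains a marginal $\beta$-nucleus with probability
$$O(w^{d-1}p_a)=O(q_a/w),\tag{2.6}$$
and likewise for $\alpha$. So with high probability there is no marginal nucleus within any fixed multiple of $L$ of the origin.

The other nuclei depend only on their own blocks. Independently of one another, blocks contain such nuclei of the two types with probabilities $(1+o(1))q_a$ and $(1+o(1))q_{b'}$. By Harris' inequality, a block contains both with probability at most $q_aq_{b'}$.

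Pass to any subsequence along which $\pi_w\to\pi$. By the Poisson limit theorem, the positions of the blocks containing $\beta$-nuclei and $\alpha$-nuclei, divided by $L$, converge to independent Poisson processes of intensities $\pi$ and $1-\pi$. The point of their union nearest to the origin is almost surely unique, and belongs to the first process with probability $\pi$. Given $\delta>0$, we can therefore choose $A$ and $\eta$ so that, for large $w$,
$$\mathbf P(\mathtt{Lead}^\beta)\ge\pi-\delta,\qquad\mathbf P(\mathtt{Lead}^\alpha)\ge1-\pi-\delta .$$

Translate these events to every node of the torus. Each translate depends only on the nodes within distance $O(L)=o(n)$. The proportion of nodes at which a translate occurs thus has variance $o(1)$. By Lemma 2.8 and Markov's inequality, $\phi_w\ge\pi-2\delta$ with high probability. If $b'=b$, then also $1-\phi_w\ge1-\pi-2\delta$ with high probability.

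If $\Delta\to\infty$, then $a-b'\to\infty$. Lemma 2.1 then gives $q_a/q_{b'}\to\infty$, so $\pi=1$. This proves (a).

If $\Delta$ is constant, then $b'=b$ for large $w$, and so $\phi_w-\pi_w\to0$ in probability. Since $\pi_w/(1-\pi_w)=q_{b+\Delta}/q_b$, Lemmas 2.1 and 2.2 give (b).

Finally, if $\Delta$ does not tend to infinity, it is constant along a subsequence, and (b) rules out takeover. ∎

## 3. The proof of Theorem 1.2

By Section 2.5, the logistic law will follow if $q_{a+1}/q_a$ has the same limit $\zeta(\tau)$ along every sequence with $a/N\to\tau$. The idea is that, for small $\mu$, nucleation is decided inside a small cube. The neighbourhoods of its nodes have a large part in common, and changing one node in that part is exactly equivalent to changing the threshold by one.

Let $\mathtt{fill}_x(a)$ be the increasing event that every node of $B(x,w/4)$ is low at the end of the cascade in $B(x,w/4)$. The following is proved in Section 4.

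**Lemma 3.1 (The rate).** *There is a Lipschitz function $J$ on $(1/4,1/2)$ such that $\mathbf P(\mathtt{fill}_x(a))=e^{-J(\tau)N+o(N)}$ whenever $a/N\to\tau$.*

### 3.1. Small seeds

Fix $0<\eta\le1/200$, and let $\mu$ be small in terms of $\eta$ and $d$. Put $r=(4\mu)^{1/d}$. In this section *heavy* means $\alpha$-heavy at level $\mu/(8d)$. During any cascade we have:

$(\ddagger)$ *A node which is not heavy is low if its neighbourhood contains a $\beta$ cube of radius $rw$.*

Indeed, the rest of the neighbourhood is a union of at most $2d$ disjoint boxes. It therefore contains at most $(\frac12-2\mu+\frac\mu4+o(1))N<a$ nodes of type $\alpha$.

Write $I(s)=\log2+s\log s+(1-s)\log(1-s)$. Consider the increasing event that all nodes of $B(x,rw)$ are initially low. Its probability tends to $1$ if the density of $\alpha$ on $B(x,(1+r)w)$ is tilted to any value below $\tau$. So its untilted probability is at least $\exp(-(1+r)^dI(\tau)N-o(N))$.

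By $(\ddagger)$, this event implies $\mathtt{fill}_x(a)$ when no node of $B(x,w/4)$ is heavy. Harris' inequality therefore gives $J(\tau)\le(1+r)^dI(\tau)$. Conversely, $\mathtt{fill}_x(a)$ requires an initially low node. Since $I(\tau)=2\mu^2+O(\mu^4)$, for small $\mu$ we obtain
$$2\mu^2\le J(\tau)\le2\mu^2(1+\eta^2).\tag{3.1}$$

Fix a block $\mathcal B$, and recall the set $X$ and the weights $g_x$ of (2.2).

**Lemma 3.2 (Locating the seed).** *If $\mu$ is small enough, then $\mathbf P(\mathtt{fill}_x(a))\le2q_a$, and*
$$q_a=(1+o(1))\sum_{x\in\mathcal B}\mathbf E\big[g_x\mathbf 1_{\mathtt{fill}_x(a)}\big].$$

*Proof.* Let $x\in\mathcal B$, and take $y\in\mathcal B\cap w\mathbb Z^d$ within $w$ of $x$. Suppose that $\mathtt{fill}_x(a)$ holds and that $X$ has no heavy node. By repeated use of $(\ddagger)$, the cascade in $Q_y$ makes all of $Q_y$ type $\beta$, so $y$ is a nucleus. By Harris' inequality and (1.1),
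$$\mathbf P(\mathtt{fill}_x(a)\setminus\mathtt{Nuc}_a)\le e^{-cN}\,\mathbf P(\mathtt{fill}_x(a)).$$
This gives the first assertion. Since $\sum_{x\in X} g_x=1$, it also shows that the sum in the lemma is at most $(1+o(1))q_a$.

For the reverse inequality, put $Y_x=(\beta_x-N/2)/(\mu N)$, and call $x\in X$ a *peak* if $Y_x\ge1-\eta^2$. Let $\gamma(x,x')=|\mathcal N(x)\cap\mathcal N(x')|/N$. We claim that, outside an event of probability $o(q_a)$,
$$|Y_{x'}-\gamma(x,x')|\le4\eta\quad\text{for every peak $x$ and every }x'\in X.\tag{3.2}$$

Code $\beta$ and $\alpha$ by signs $\sigma=+1$ and $\sigma=-1$. Let $e_x=\mathbf 1_{\mathcal N(x)}/\sqrt N$, so that $e_x\cdot\sigma=2\mu\sqrt N\,Y_x$. The vector $f=e_{x'}-\gamma(x,x')e_x$ is orthogonal to $e_x$ and has length at most $1$.

If (3.2) fails for $x,x'$, then either $Y_x\ge1+\eta^2$ or $|Y_{x'}-\gamma(x,x')Y_x|\ge3\eta$. In the second case, for one choice of sign,
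$$(e_x\pm3\eta f)\cdot\sigma\ge2\mu\sqrt N\,(1+8\eta^2),\qquad |e_x\pm3\eta f|_2^2\le1+9\eta^2 .$$
By Hoeffding's inequality, each of these events has probability at most $e^{-2\mu^2(1+2\eta^2)N}$. There are polynomially many of them. The claim now follows from (3.1) and the first assertion.

We next discard some further parts of $\mathtt{Nuc}_a$. By Harris' inequality and (2.6), at a cost of $o(q_a)$ we may assume that $X$ has no heavy node and that $\mathcal B$ has no marginal $\beta$-nucleus. On $\mathtt{Nuc}_a$ some $Y_x$ is at least $1-o(1)$, so the peaks have total weight $1-o(1)$. It remains to show that every peak $x$ lies in $\mathcal B$ and satisfies $\mathtt{fill}_x(a)$.

By (3.2), and since $r$ is small,
$$Y_{x'}\le0.9\ \text{ on }X\setminus B(x,w/4),\qquad Y_{x'}\ge0.95\ \text{ on }X\cap B(x,rw).$$
Every initially low node of $X$ thus lies in $B(x,w/4)$. So $x$ is within $(\Lambda+1)w$ of a nonmarginal nucleus in $\mathcal B$. It follows that $x\in\mathcal B$ and $B(x,w/4)\subset X$.

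Suppose that the cascade in $B(x,w/4)$ converted fewer than $\mu N/12$ nodes. Then no node of $X\setminus B(x,w/4)$ would become low. The cascade in $X$ would stop at the same point, and there would be no nucleus.

So at least $\mu N/12$ nodes are converted. They are neighbours of every node of $B(x,rw)$, and this cube therefore ends entirely $\beta$. Now $(\ddagger)$ gives $\mathtt{fill}_x(a)$. ∎

### 3.2. Trading one node for one neighbour

Let $E_x=B(x,w/2)\setminus B(x,w/4)$. It has $\nu\sim(2^{-d}-4^{-d})N$ nodes. Let $S_x$ be the number of them which are initially $\alpha$.

The set $E_x$ lies in the neighbourhood of every node of $B(x,w/4)$, and the cascade in that cube does not alter it. Consequently
$$\mathtt{fill}_x(a)=\{S_x+\Theta_x<a\},\tag{3.3}$$
where the integer $\Theta_x$ depends only on the types outside $E_x$, and not on $a$.

Changing a $\beta$ node of $E_x$ to $\alpha$ turns $\mathtt{fill}_x(a)$ into $\mathtt{fill}_x(a+1)$, and the reverse change has the reverse effect. Such a change multiplies $g_x$ by $e^{O(\lambda)}=1+o(1)$. Counting pairs of configurations related in this way gives
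$$\mathbf E\big[g_x\mathbf 1_{\mathtt{fill}_x(a+1)}\mathbf 1_{S_x\ge1}\big]=(1+o(1))\,\mathbf E\Big[g_x\mathbf 1_{\mathtt{fill}_x(a)}\frac{\nu-S_x}{S_x+1}\Big].$$
For small $\mu$, (3.1) shows that $\mathbf P(S_x=0)=2^{-\nu}$ is exponentially smaller than $q_a$. Lemma 3.2, applied to $a+1$, therefore yields
$$q_{a+1}=(1+o(1))\sum_{x\in\mathcal B}\mathbf E\Big[g_x\mathbf 1_{\mathtt{fill}_x(a)}\frac{\nu-S_x}{S_x+1}\Big].\tag{3.4}$$

We now show that $S_x/\nu$ concentrates. By (3.3),
$$\mathbf P(\mathtt{fill}_x(a))=\sum_{j=0}^{\nu}\mathbf P(S_x=j)\,\mathbf P(\Theta_x<a-j).$$
Call $s\in[0,1]$ *dominant at $\tau$* if, along some subsequence of $w$, there are $a$ and $j$ with $a/N\to\tau$ and $j/\nu\to s$ for which the $j$th term is $e^{-J(\tau)N+o(N)}$. A dominant value always exists. By (3.1), every dominant value is within $O(\mu)$ of $1/2$.

Adding $\lfloor uN\rfloor$ to both $a$ and $j$ leaves the second factor of the term unchanged. Applying Stirling's formula to the first factor, we find that for dominant $s$,
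$$J(\tau+u)\le J(\tau)-u\log\frac{1-s}{s}+C_du^2.\tag{3.5}$$
This holds whenever $\tau+u\in(1/4,1/2)$ and $|u|$ is small in terms of $d$. The constant $C_d$ depends only on $d$.

Suppose that two different values are dominant at $\tau$. Choose a rational number $\kappa$ strictly between the two values of $\log\frac{1-s}s$. By (3.5), the function $\tau'\mapsto J(\tau')+\kappa\tau'$ has a strict local maximum at $\tau$. A real function has only countably many strict local maxima. So, outside a countable set of $\tau$, there is a unique dominant value $s$. We then put $\zeta(\tau)=(1-s)/s$.

Fix such a $\tau$ and any $\delta>0$. The terms with $|j/\nu-s|>\delta$ are exponentially smaller than $e^{-J(\tau)N}$, since otherwise a subsequence would give a second dominant value. Their contributions to (3.4) and to the sum in Lemma 3.2 are thus $o(q_a)$. Letting $\delta\to0$ gives $q_{a+1}/q_a\to\zeta(\tau)$, which proves the logistic law. Wherever $J$ is differentiable, (3.5) also gives $\log\zeta(\tau)=-J'(\tau)$.

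Finally, Lemma 2.1 gives $\log\zeta(\tau)\ge\log\frac{1-\tau}\tau\ge4\mu$. Taking $u=\eta\mu$ in (3.5) and using (3.1), we get
$$\eta\mu\log\zeta(\tau)\le2\mu^2(1+\eta^2)-2\mu^2(1-\eta)^2+C_d\eta^2\mu^2 .$$
That is, $\log\zeta(\tau)\le(4+C_d\eta)\mu$. As $\mu\to0$ we may take $\eta$ arbitrarily small, which completes the proof. ∎

## 4. Deferred proofs

### 4.1. The proof of Lemma 2.3

Let $s\in\{0,\theta\}$ and $x\in D(y,rw)+swW$. Choose a Euclidean unit vector $\xi$ with $x-y=|x-y|_2\,\xi$. Then $|x-y|_2\le(r+sh(\xi))w$. If $r\ge2\sqrt d$, and $v\in[-1,1]^d$ satisfies $v\cdot\xi\le-sh(\xi)-d/r$, then
$$|x+wv-y|_2^2\le\big((r-d/r)^2+d\big)w^2\le r^2w^2 .$$
So all such neighbours $x+wv$ lie in the firewall.

Take $s=0$. Every node of the firewall then has at least $(\frac12-O(1/r)-o(1))N$ neighbours in it. For large $r$ this exceeds $a\ge b$, so no node of the firewall can be the first to change. This proves (i).

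Now take $s=\theta$, and let $r$ be so large that $\theta h(\xi)+d/r\le\sqrt\theta\,h(\xi)$ for all unit $\xi$. From the end of stage $t$ to the end of stage $t+1$, every $\alpha$ node of $\mathcal N(x)$ was initially $\alpha$ and lies in the convex part $\{v\cdot\xi\ge-\sqrt\theta\,h(\xi)\}$. By (1.3), there are at most $(\tau-c/2+\epsilon_\theta+o(1))N$ such nodes. This is less than $a$ if $\epsilon_\theta=c/4$. So if $x$ is of type $\alpha$ at the end of stage $t$, it is hopeful, and remains so until it is visited. ∎

### 4.2. The proof of Lemma 2.4

Suppose that there is no such cube. We count neighbouring pairs of converted nodes in two ways: by time of conversion, and by distance from the surviving $\alpha$ nodes. For a set $G$, let $e(G)$ be the number of unordered pairs of distinct neighbours in $G$.

Let $\delta>0$ be small, and put $\epsilon_0=\delta^{d+1}$. Let $F$ be the set of converted nodes, and write $B_j=B(x_0,jw)$. Every node of $B_K$ has initial count within $\epsilon_0N$ of $N/2$. Hence:

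1. each node of $F\cap B_K$ has at least $(\mu-\delta)N$ neighbours converted strictly before it;
2. each surviving $\alpha$ node of $B_K$ has at most $(\mu+\delta)N$ neighbours in $F$.

*Counting by time.* We have $|F\cap B_1|\ge\mu N/2$ and $|B_j|\le j^dN$. Since this excludes exponential growth, there is $j_0=j_0(\delta)$ such that some $2\le j\le j_0$ has $|F\cap B_{j-1}|\ge(1-\delta)|F\cap B_j|$. Put $G=F\cap B_j$, and take $K=j_0+R+3$. By (1),
$$e(G)\ge(\mu-\delta)N\,|F\cap B_{j-1}|\ge(\mu-2\delta)N|G|.\tag{4.1}$$

*Counting by depth.* Tile the lattice by cubic cells of side $\ell=\lfloor\delta w\rfloor$. Call a cell *live* if it contains a surviving $\alpha$ node. The *depth* of a cell, and of each of its nodes, is its distance to the nearest live cell, measured in cells. By our supposition, every $x\in G$ has depth $\mathrm{dep}(x)\le2(R+1)/\delta$.

We claim that there is $C_1=C_1(d)$ such that, for $x\in G$ and integers $0\le s\le\mathrm{dep}(x)$,
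$$\big|\{x'\in F\cap\mathcal N(x):\mathrm{dep}(x')\ge s\}\big|\le\big(\mu+C_1\delta\,(\mathrm{dep}(x)-s+1)\big)N.\tag{4.2}$$
Let $y$ be a surviving $\alpha$ node in a live cell nearest to the cell of $x$. Choose $z\in\ell\mathbb Z^d$ with
$$|z|_\infty\le\max\{s-1,0\}\,\ell,\qquad|x+z-y|_\infty\le(\mathrm{dep}(x)-s+2)\,\ell .$$
Let $c$ be a cell of depth at least $s$ which meets $\mathcal N(x)$. Both $c$ and $c+z$ lie in $B_K$, so the initial number of $\alpha$ nodes in each is within $\epsilon_0N$ of $\ell^d/2$. If $s\ge1$ then $c+z$ is not live, so all its $\alpha$ nodes were converted. Thus
$$|F\cap c|\le|F\cap(c+z)|+2\epsilon_0N .$$
This also holds when $s=0$, since then $z=0$.

Sum over the $O(\delta^{-d})$ cells in question. Their translates are disjoint and lie within $\ell$ of $\mathcal N(x+z)$. All but $O(\delta(\mathrm{dep}(x)-s+1)N)$ of the translated nodes therefore lie in $\mathcal N(y)$. Applying (2) to $y$ gives (4.2).

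With $s=\mathrm{dep}(x)$, the bound (4.2) nearly matches (4.1). The deepest nodes provide the saving that we need. Let $k=\lfloor\mu/(4C_1\delta)\rfloor$ and $G_i=\{x\in G:\mathrm{dep}(x)\ge ik\}$. For small $\delta$, the set $G_i$ is empty when $i>i_0:=16C_1(R+1)/\mu$. Note that $i_0$ does not depend on $\delta$.

Take the least $i\ge0$ with $|G_{i+1}|\le\frac\mu4|G_i|$. Then $|G_i|\ge(\mu/4)^{i_0}|G|$. By (4.2) with $s=ik$, a node of $G_i\setminus G_{i+1}$ has at most $\frac54\mu N$ neighbours in $G_i$. A node of $G_{i+1}$ has at most $N$. So
$$e(G_i)\le\tfrac12\big(\tfrac54\mu+\tfrac14\mu\big)N|G_i|=\tfrac34\mu N|G_i| .$$
Assign each remaining pair in $G$ to an endpoint of least depth, which lies outside $G_i$. By (4.2) with $s=\mathrm{dep}(x)$, each node receives at most $(\mu+C_1\delta)N$ pairs. Hence
$$e(G)\le\big(\mu+C_1\delta-(\mu/4)^{i_0+1}\big)N|G| .$$
For small $\delta$ this contradicts (4.1). ∎

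### 4.3. The proof of Lemma 2.5

Call a set of nodes *separated* if its elements are more than $2w$ apart. Separated nodes are rough independently. Choose $m$ with $m\epsilon^2>d(R+1)^d$. By (1.1), the probability that some cube of radius $2w^2$ contains $m$ separated rough nodes of $B(0,3M)$ is at most $M^dw^{O(1)}e^{-m\epsilon^2N}=o(1)$. Assume that this does not happen.

We use the merging procedure familiar from bootstrap percolation [AL]. Take a maximal separated subset of the given set, and put a cube of radius $2w$ about each of its nodes. These cubes cover the set. As long as two boxes are within $Hw$ of each other, replace them by the smallest box containing both.

A box formed from $j$ cubes has diameter at most $j(H+4)w-Hw$. The first box formed from at least $m$ cubes would be formed from fewer than $2m$. It would then have diameter $O(w)$, contrary to our assumption. This gives the first two properties.

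The boxes meeting a cube of radius $w^2$ lie in the concentric cube of radius $2w^2$. Each contains a node of the separated set, which gives the third property. ∎

### 4.4. The proof of Lemma 3.1

The proof of Lemma 2.2 applies with $B(x,w/4)$ in place of $Q_y$. For all $a\ge N/4$ it gives
$$\mathbf P(\mathtt{fill}_x(a))\le\mathbf P(\mathtt{fill}_x(a+1))\le C(d)\,\mathbf P(\mathtt{fill}_x(a)).$$
So the lower and upper limits $\underline J(\tau)$ and $\overline J(\tau)$ of $-N^{-1}\log\mathbf P(\mathtt{fill}_0(\lceil\tau N\rceil))$, taken over all $w$, are Lipschitz in $\tau$. Changing the threshold by $o(N)$ does not affect them. It suffices to show that $\overline J(\tau+O(1/k))\le\underline J(\tau)$ for every large integer $k$.

Cut $B(0,5w/4)$ into $(10k)^d$ cells of side $w/(4k)$, up to rounding, so that $B(0,w/4)$ is a union of cells. The *profile* $\rho$ of a configuration lists the proportion of $\alpha$ nodes in each cell. There are polynomially many profiles. Each has probability $e^{-N\mathcal I(\rho)+o(N)}$, where $\mathcal I(\rho)=(8k)^{-d}\sum_cI(\rho_c)$.

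Consider two configurations, with possibly different large radii $w,w'$ and neighbourhood sizes $N,N'$. Suppose that their profiles satisfy $\rho'\le\rho+1/k$. For any two nodes in corresponding cells of the central cube, the count of the second divided by $N'$ exceeds the count of the first divided by $N$ by at most $C_2/k$, where $C_2=C_2(d)$.

Run the two cascades with thresholds $\lceil\tau N\rceil$ and $\lceil(\tau+C_2/k)N'\rceil$. Whenever the first converts a node, the second converts every $\alpha$ node of the corresponding cell. So the inequality between the profiles persists at every stage. Hence, if $\mathtt{fill}$ holds for the first configuration, it holds for the second.

Along a subsequence, there are configurations in $\mathtt{fill}_0(\lceil\tau N\rceil)$ whose profiles converge to some $\rho$ with $\mathcal I(\rho)\le\underline J(\tau)$. For every large $w'$, the profile lies within $1/(2k)$ of $\rho$ with probability at least $e^{-N'\mathcal I(\rho)-o(N')}$. All such configurations satisfy $\mathtt{fill}$ at the larger threshold. Therefore $\overline J(\tau+C_2/k)\le\underline J(\tau)$. ∎
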